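# A short proof of quasi-subadditivity for the "Push-the-Error" algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahmen and Petrushev proved that the number $N_f(\varepsilon)$ of terms selected by the "Push-the-Error" algorithm is quasi-subadditive. We give a short proof of this theorem for all continuous functions and in the full generality of their multiresolution setting, with local refinable bases and local dual functionals. Up to constant factors, in $\varepsilon$ as well as in size, $N_f(\varepsilon)$ is the least number of supports that intercept all large jumps in the sequence of projections of $f$. That number is subadditive by its definition. The proof needs no coloring of the supports.

**Key Words:** Uniform norm, nonlinear $n$-term approximation, refinable bases, quasi-subadditivity.

**AMS Subject Classification:** 41A15, 41A25, 41A46, 65D15.

## 1 Introduction

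In $L_p$, $1<p<\infty$, good $n$-term approximations are obtained by thresholding a wavelet expansion [3]. In the uniform norm this fails, because small terms from many levels can accumulate at one point. One remedy is to rewrite small terms on the next level until they become large enough to be kept. To our knowledge this idea goes back to DeVore, Jawerth and Lucier [4]. Karaivanov, Petrushev and Sharpley [7] developed it into the "Push-the-Error" algorithm for Courant elements. A different family of algorithms is based on splitting the supports into finitely many trees; see [1, 5, 7].

Dahmen and Petrushev [2] extended "Push-the-Error" to a general multiresolution analysis (MRA). Their main result, [2, Theorem 5.5], states that for continuous $f_0,f_1$ the number of selected terms satisfies

$$N_{f_0+f_1}\big(c_*(\varepsilon_0+\varepsilon_1)\big)\le \bar c\,\big(N_{f_0}(\varepsilon_0)+N_{f_1}(\varepsilon_1)\big).\tag{1.1}$$

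Their proof, the only one we know of, compares three runs of the algorithm. It places the supports in auxiliary "extended cells" and sorts these into trees by a coloring property, which for cubes and triangles is a separate result [5, 7]. Leaves, branching elements and two kinds of chain elements are then counted in turn.

Our aim is to prove (1.1) more simply, for the same algorithm and under assumptions contained in those of [2]. There are three changes.

(i) We compare a single run with a quantity that does not involve the algorithm, the least size of a *barrier*. A union of barriers is a barrier for the sum, and this accounts for subadditivity.

(ii) We follow the run through its residuals. A uniform bound on them gives both the error estimate and the fact that the selected indices form a barrier.

(iii) We count by sending each significant index to a coarsest cell below it that is close to the barrier. One argument bounds all fibers of this map, so the coloring, the extended cells and the classification of tree elements all disappear.

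Several ideas are taken from [2]. The jumps we consider are its sums over "segments". Our Lemmas 2.1, 4.2 and 4.3 are counterparts of its Lemmas 2.2, 7.3 and 7.4, and our Lemma 4.1 does the work of its Lemmas 5.2, 5.3 and 7.2. None of these lemmas is assumed here.

Section 2 fixes the setting. Section 3 describes the algorithm and states the results, and Section 4 proves the main theorem. Section 5 is an appendix, not needed for (1.1). It recovers the rates of approximation found in [2], using further assumptions from [2] for the inverse estimate.

Throughout, $\|\cdot\|$ is the uniform norm on $\Omega$, and interiors $E^\circ$ are relative to $\Omega$. Two sets *meet* if they intersect, and *overlap* if their interiors intersect. Unless stated otherwise, constants $c$ depend only on the parameters of the MRA.

## 2 Preliminaries

### 2.1 Multiresolution analysis

Let $\Omega\subset\mathbb R^d$ be a compact domain. Let $\mathcal P_0,\mathcal P_1,\dots$ be nested finite partitions of $\Omega$ into *cells*, which are compact sets with nonempty, pairwise disjoint interiors. A cell of level $m$ has one *ancestor* on each level $k\le m$, namely itself if $k=m$. For a set or point $E$, the *star* $S_m(E)$ is the union of the cells of level $m$ that meet $E$. We write $S_m^n$ for the $n$-th iterate of $S_m$.

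Let $V_0\subset V_1\subset\cdots$ be subspaces of $C(\Omega)$ with dense union. Each $V_m$ has a finite basis $\{\phi_\theta\}_{\theta\in\Theta_m}$ with $\|\phi_\theta\|=1$. An index $\theta\in\Theta_m$ also stands for a union of cells of level $m$ that contains the support of $\phi_\theta$. Thus $\phi_\theta$ vanishes outside $\theta^\circ$. We put $\Theta:=\bigcup_m\Theta_m$ and write $l(\cdot)$ for the level of an index or a cell.

We assume the following for all $m$, with *parameters* $\nu,\nu_*,\tilde\nu,\kappa\in\mathbb N$ and $\beta\ge1$.

**(A1)** Each cell lies in an index of its level. No point is interior to more than $\nu$ indices of $\Theta_m$. If $x\in\theta\in\Theta_m$, then $\theta\subset S_m^{\nu_*}(x)$.

**(A2)** Each $I\in\mathcal P_m$ meets at most $\kappa$ cells of $\mathcal P_m$, and $S_{m+\tilde\nu}^2(I)\subset S_m(I)$.

**(A3)** There are linear functionals $c_\theta$, $\theta\in\Theta_m$, on $C(\Omega)$ that are dual to the basis of $V_m$ and satisfy $|c_\theta(g)|\le\beta\max_\theta|g|$.

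**(A4)** For $\xi\in\Theta_m$ we have $\phi_\xi=\sum_{\eta\in\Theta_{m+1},\ \eta\subset\xi}a_{\xi,\eta}\phi_\eta$.

*Relation to [2].* The references in this paragraph are to [2, Section 2]. Condition (A1) consists of $(\gamma)$, (2.17), and the covering provided by (i), (ii) and $(\zeta)$. Condition (A3) is weaker than (2.8). Condition (A4) is the local refinement equation (2.13), in the form in which Section 7 of [2] uses it. The inclusion in (A2) is a special case of (2.19)–(2.20). As for $\kappa$, if $m\ge\nu_5$, then (i), (ii), (iv), (v) and $(\zeta)$ put $S_m(I)$ inside one index of level $m-\nu_5$. Hence $\kappa=\#\Theta_0\,\nu_1\nu_0^{\nu_5}$ serves for all levels.

Iterating (A4) and using (A3), we get for $l(\xi)<l(\eta)$

$$|c_\eta(\phi_\xi)|\le\beta,\qquad c_\eta(\phi_\xi)=0\ \text{ unless }\ \eta\subset\xi.\tag{2.1}$$

By (A1), at most $\nu$ indices of any one level contain a given $\eta$.

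The projectors $Q_mf:=\sum_{\theta\in\Theta_m}c_\theta(f)\phi_\theta$ have norm at most $\nu\beta$. By density, $Q_mf\to f$ uniformly for every $f\in C(\Omega)$. With $Q_{-1}:=0$, define $b_\theta=b_\theta(f)$ by

$$Q_mf-Q_{m-1}f=\sum_{\theta\in\Theta_m}b_\theta\phi_\theta .$$

### 2.2 Geometric properties

The following facts are immediate and will be used freely.

- We have $E\subset S_{m+1}(E)\subset S_m(E)$.
- Stars are symmetric: $S_m(E)$ meets $F$ if and only if $E$ meets $S_m(F)$.
- An index of level $m$ that meets $E$ lies in $S_m^{\nu_*}(E)$.
- If $E$ is a point or an index of level $m$, then at most $c(n)$ cells and indices of level $m$ meet $S_m^n(E)$.

Also, (A2) and induction on $n$ give

$$S_{k+\tilde\nu}^{2n}(E)\subset S_k^n(E)\quad\text{if $E$ is a union of cells of level $k$.}\tag{2.2}$$

**Lemma 2.1.** *Let $k\le m$ and $n\ge1$. If $E$ is a union of cells of level $k$ and $x\in\Omega$, then*

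$$\text{(a)}\ \ S_m^n\cdots S_{k+1}^nS_k^n(E)\subset S_k^{2\tilde\nu n}(E),\qquad \text{(b)}\ \ S_k^nS_{k+1}^n\cdots S_m^n(x)\subset S_k^{2\tilde\nu n+1}(x).$$

*Proof.* (a) We use induction on $m-k$. The first $\tilde\nu$ operators, or all of them if there are fewer, map $E$ into $E':=S_k^{\tilde\nu n}(E)$. By the induction hypothesis and (2.2), any remaining ones map $E'$ into $S_{k+\tilde\nu}^{2\tilde\nu n}(E')\subset S_k^{\tilde\nu n}(E')$.

(b) Let $y$ belong to the left side. By symmetry, $x\in S_m^n\cdots S_k^n(y)$. Part (a) with $E=S_k(y)$ gives $x\in S_k^{2\tilde\nu n+1}(y)$, and symmetry completes the proof. $\square$

## 3 The "Push-the-Error" algorithm

### 3.1 Description of the algorithm

We recall the scheme of [2, Section 5.1]. Let $\mathcal U_\theta$ consist of all $\eta$ for which there is a chain $\theta=\eta_0,\eta_1,\dots,\eta_s=\eta$, $s\ge0$, such that $l(\eta_{i+1})=l(\eta_i)+1$ and $\eta_{i+1}$ meets $\eta_i$. Put $\mathcal U'_\theta:=\mathcal U_\theta\setminus\{\theta\}$. Clearly $\eta\in\mathcal U_\theta$ implies $\mathcal U_\eta\subset\mathcal U_\theta$. With $N_*:=2\tilde\nu\nu_*$, let

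$$B_\theta:=S_{l(\theta)}^{N_*}(\theta),\qquad \Omega_\theta:=S_{l(\theta)}^{4\nu_*}(B_\theta).$$

The *neighbors* of $\theta$ are the indices of level $l(\theta)$ that overlap $\Omega_\theta$. Finally, summing level by level, let

$$T_\theta:=\sum_{\eta\in\mathcal U'_\theta}b_\eta\phi_\eta,\qquad E(\theta):=|b_\theta|+\|T_\theta\|.$$

Given $f\in C(\Omega)$ and $\varepsilon>0$, the algorithm has three steps.

**Step 1 (Decompose).** Compute the coefficients $b_\theta(f)$.

**Step 2 (Prune).** Retain the set $\Gamma:=\{\theta:\ E(\eta)>\varepsilon\text{ for some }\eta\in\mathcal U_\theta\}$.

**Step 3 (Push).** For $m=0,1,\dots$ and $\eta\in\Gamma\cap\Theta_m$, put

$$d_\eta:=b_\eta+\sum_{\xi\in(\Gamma\cap\Theta_{m-1})\setminus\Lambda,\ \xi\supset\eta}a_{\xi,\eta}d_\xi ,\tag{3.1}$$

the sum being empty for $m=0$. Call $\eta$ *significant* if $|d_\eta|>\varepsilon$. Put into $\Lambda$ all members of $\Gamma\cap\Theta_m$ that are neighbors of a significant index.

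The output is $\mathcal A_\varepsilon(f):=\sum_{\theta\in\Lambda}d_\theta\phi_\theta$, and $N_f(\varepsilon):=\#\Lambda$. The set $\tilde\Lambda$ of significant indices satisfies $\tilde\Lambda\subset\Lambda$ and $\#\Lambda\le c\,\#\tilde\Lambda$.

We record three consequences of the definitions. First, by Lemma 2.1(a),

$$\eta\in\mathcal U_\theta\ \Longrightarrow\ \eta\subset B_\theta.\tag{3.2}$$

Second, suppose that $\eta$ overlaps $\theta$ and $l(\eta)>l(\theta)$. Choose a common interior point that lies on the boundary of no index of an intermediate level. It is interior to an index on each such level, so $\eta\in\mathcal U'_\theta$. In particular,

$$\eta\in\Gamma\text{ overlaps }\theta,\quad l(\theta)<l(\eta)\ \Longrightarrow\ \theta\in\Gamma.\tag{3.3}$$

(This argument shows that nothing below changes if consecutive members of a chain are required to overlap.)

Third, $T_\theta(x)=0$ unless $x$ is interior to a member of $\mathcal U_\theta$. If it is, let $j$ be the least level of such a member. Every index of level $>j$ with $x$ in its interior then belongs to $\mathcal U'_\theta$, so

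$$T_\theta(x)=f(x)-Q_jf(x)+\sum_{\eta\in\mathcal U'_\theta\cap\Theta_j}b_\eta\phi_\eta(x).\tag{3.4}$$

If $x\in\theta^\circ$, then $j=l(\theta)$ and the last sum is empty. Since $Q_mf\to f$ uniformly, (3.4) also shows that $\max_{\theta\in\Theta_m}E(\theta)\to0$. Hence $\Gamma$ is finite.

### 3.2 Error analysis

**Definition.** A set $H\subset\Theta$ is a *$\delta$-barrier* for $f$ if, for all $x\in\Omega$ and $-1\le k<m$,

$$|Q_mf(x)-Q_kf(x)|>\delta\ \Longrightarrow\ x\in h\ \text{ for some }h\in H\text{ with }k<l(h)\le m.$$

We denote by $\mu_f(\delta)$ the least cardinality of a $\delta$-barrier for $f$.

Since the $Q_m$ are linear, the union of a $\delta_0$-barrier for $f_0$ and a $\delta_1$-barrier for $f_1$ is a $(\delta_0+\delta_1)$-barrier for $f_0+f_1$. Therefore

$$\mu_{f_0+f_1}(\delta_0+\delta_1)\le\mu_{f_0}(\delta_0)+\mu_{f_1}(\delta_1).\tag{3.5}$$

**Theorem 3.1.** *Assume (A1)–(A4). There are constants $c_1,c_2,\bar c$, depending only on the parameters, such that for all $f\in C(\Omega)$ and $\varepsilon>0$ we have $\|f-\mathcal A_\varepsilon(f)\|\le c_1\varepsilon$ and*

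$$\mu_f(2c_1\varepsilon)\le N_f(\varepsilon)\le\bar c\,\mu_f(\varepsilon/c_2).$$

The proof is in Section 4. The main theorem of [2] is the case $s=1$ of the following consequence.

**Theorem 3.2 (Quasi-subadditivity).** *Assume (A1)–(A4) and put $c_*:=2c_1c_2$. If $f=f_0+\dots+f_s$ with $f_i\in C(\Omega)$, and if $\varepsilon=c_*(\varepsilon_0+\dots+\varepsilon_s)$ with $\varepsilon_i>0$, then*

$$N_f(\varepsilon)\le\bar c\,\big(N_{f_0}(\varepsilon_0)+\dots+N_{f_s}(\varepsilon_s)\big).$$

*Proof.* By Theorem 3.1 and (3.5),

$$N_f(\varepsilon)\le\bar c\,\mu_f\Big(\sum_i2c_1\varepsilon_i\Big)\le\bar c\sum_i\mu_{f_i}(2c_1\varepsilon_i)\le\bar c\sum_iN_{f_i}(\varepsilon_i).\qquad\square$$

Theorem 3.1 also yields the error estimates of [2, Section 5.2]. Let $\Sigma_n$ be the set of linear combinations of at most $n$ functions $\phi_\theta$, and put

$$\sigma_n(f):=\inf_{g\in\Sigma_n}\|f-g\|,\qquad A_n(f):=\inf\{\|f-\mathcal A_\varepsilon(f)\|:\ N_f(\varepsilon)\le n\}.$$

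For $0<\tau\le1$ let $\|g\|_{B_\tau}:=(\sum_\theta|b_\theta(g)|^\tau)^{1/\tau}$. This is the quasi-norm (3.8) of [2] on the B-space, and we take it as the definition.

**Theorem 3.3.** *Assume (A1)–(A4). Let $0<\tau\le1$, $f,g\in C(\Omega)$ and $\|g\|_{B_\tau}<\infty$. If $\varepsilon>4\nu\beta c_2\|f-g\|$, then $N_f(\varepsilon)\le c\,\varepsilon^{-\tau}\|g\|_{B_\tau}^\tau$. Consequently,*

$$A_n(f)\le c\,\big(\|f-g\|+n^{-1/\tau}\|g\|_{B_\tau}\big),\qquad n\ge1.$$

*The constants depend also on $\tau$.*

The comparison with $\sigma_n$ requires conditions (2.2), (2.8) and (2.14) of [2]. We collect them here, together with the usual convention on cell boundaries.

**(A5)** Distinct cells of one level meet in null sets. There are $\rho_0,\rho_1,\lambda\in(0,1)$ and $\beta'\ge1$ such that:

- $\rho_0|I|\le|I'|\le\rho_1|I|$ for each child $I'$ of a cell $I$;
- $|c_\theta(g)|\le\beta|\theta|^{-1}\int_\theta|g|$;
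- $\|v\|_{L_\infty(I)}\le\beta'\|v\|_{L_\infty(I\setminus F)}$ whenever $v\in V_m$, $F\subset I\in\mathcal P_m$ and $|F|\le\lambda|I|$.

**Theorem 3.4.** *Assume (A1)–(A5), and let $\gamma>0$, $0<q\le\infty$. Then for $f\in C(\Omega)$,*

$$\|f\|+\big\|(2^{m\gamma}A_{2^m}(f))_{m\ge0}\big\|_{\ell_q}\approx\|f\|+\big\|(2^{m\gamma}\sigma_{2^m}(f))_{m\ge0}\big\|_{\ell_q},$$

*with constants depending on $\gamma$, $q$ and the MRA. In particular, $A_n(f)=O(n^{-\gamma})$ if and only if $\sigma_n(f)=O(n^{-\gamma})$.*

These two theorems are proved in the appendix.

## 4 Proof of the main result

We prove Theorem 3.1. Fix $f$ and $\varepsilon$, and put

$$M:=1+\nu\beta,\qquad p:=N_*+6\nu_*,\qquad p':=2\tilde\nu p+1,\qquad L:=\tilde\nu\lceil\log_2p'\rceil,$$

$$c_1:=\nu M+2,\qquad c_2:=M^L.$$

### 4.1 The selected indices form a barrier

Define the residuals and their coefficients by $R_{-1}:=0$ and

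$$R_m:=Q_mf-\sum_{\xi\in\Lambda,\ l(\xi)\le m}d_\xi\phi_\xi=:\sum_{\eta\in\Theta_m}r_\eta\phi_\eta .$$

For $\eta\in\Theta_m$, the coefficient $r_\eta$ equals

$$b_\eta+c_\eta(R_{m-1})=b_\eta+\sum_{\xi\in\Theta_{m-1},\ \xi\supset\eta}a_{\xi,\eta}r_\xi,\tag{4.1}$$

less $d_\eta$ if $\eta\in\Lambda$. If $\eta\in\Gamma$, then every $\xi$ in this sum is in $\Gamma$, by (3.3). Comparing with (3.1), we obtain by induction on $m$

$$d_\eta=b_\eta+c_\eta(R_{m-1})\ \text{ on }\Gamma\cap\Theta_m,\qquad r_\eta=0\ \text{ on }\Lambda,\qquad r_\eta=d_\eta\ \text{ on }\Gamma\setminus\Lambda.\tag{4.2}$$

In particular, $|r_\eta|\le\varepsilon$ for $\eta\in\Gamma$.

**Lemma 4.1.** *We have $\|R_m\|\le c_1\varepsilon$ for all $m$. Consequently $\|f-\mathcal A_\varepsilon(f)\|\le c_1\varepsilon$, and $\Lambda$ is a $2c_1\varepsilon$-barrier for $f$.*

*Proof.* Let $R_m(x)\ne0$, so that $x\in\theta'^{\,\circ}$ for some $\theta'\in\Theta_m$. Let $j\le m$ be the least level on which $x$ is interior to an index $\theta\notin\Gamma$. If there is no such level, put $j:=m$.

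Consider $\eta\in\Theta_j$ with $x\in\eta^\circ$. If $\eta\in\Gamma$, then $|r_\eta|\le\varepsilon$. Otherwise $|b_\eta|\le\varepsilon$, and the at most $\nu$ indices $\xi$ in (4.1) belong to $\Gamma$ by the minimality of $j$. In both cases $|r_\eta|\le M\varepsilon$. Hence $|R_j(x)|\le\nu M\varepsilon$.

If $j<m$, then by (3.3) no index of level $>j$ with $x$ in its interior belongs to $\Gamma$. In particular $\theta'\notin\Gamma$, and (3.4) gives

$$|R_m(x)-R_j(x)|=|Q_mf(x)-Q_jf(x)|=|T_\theta(x)-T_{\theta'}(x)|\le2\varepsilon.$$

This proves the bound on $R_m$, and letting $m\to\infty$ gives the error estimate. Finally, if $x$ lies in no $\xi\in\Lambda$ with $k<l(\xi)\le m$, then $Q_mf(x)-Q_kf(x)=R_m(x)-R_k(x)$. So $\Lambda$ is a $2c_1\varepsilon$-barrier. $\square$

### 4.2 Locating the elements of a barrier

Now let $\delta:=\varepsilon/c_2$, and let $H$ be any finite $\delta$-barrier for $f$. It remains to show that $\#\tilde\Lambda\le c\,\#H$.

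**Lemma 4.2.** *If $\theta\in\Gamma$, then some $h\in H$ with $l(h)\ge l(\theta)$ meets $B_\theta$.*

*Proof.* Suppose not. Then $|Q_mf-Q_jf|\le\delta$ on $B_\theta$ whenever $l(\theta)-1\le j<m$. Hence also $|f-Q_jf|\le\delta$ on $B_\theta$ for these $j$. By (3.2) and (A3), $|b_\eta|\le\beta\delta$ for all $\eta\in\mathcal U_\theta$. For such $\eta$, (3.2) and (3.4) then give $\|T_\eta\|\le\delta+\nu\beta\delta=M\delta$. Thus $E(\eta)\le(\beta+M)\delta\le M^2\delta\le\varepsilon$ for all $\eta\in\mathcal U_\theta$, which contradicts $\theta\in\Gamma$. $\square$

The next lemma rests on the fact that a significant index clears the residual around itself. Without a new jump, the coefficients in the cleared region can grow for only $L$ levels, which is too few to reach $\varepsilon$.

**Lemma 4.3.** *Let $\theta,\theta'\in\tilde\Lambda$ have levels $k$ and $m\ge k+L$, and let $x\in B_\theta\cap B_{\theta'}$. Then $x\in S_{l(h)}^{p'}(h)$ for some $h\in H$ with $k<l(h)\le m$.*

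*Proof.* Suppose not. Put $W_{m+1}:=\{x\}$ and $W_j:=S_j^p(W_{j+1})$ for $k<j\le m$. These sets decrease as $j$ grows, and $W_j\subset S_j^{p'}(x)$ by Lemma 2.1(b). By symmetry, no $h\in H\cap\Theta_j$ meets $W_j$. Since $H$ is a barrier,

$$|Q_jf-Q_kf|\le\delta\ \text{ on }W_j,\qquad k<j\le m.\tag{4.3}$$

Moreover, $\lceil\log_2p'\rceil$ applications of (2.2) give

$$W_j\subset S_{k+L}^{p'}(B_\theta)\subset S_k(B_\theta)\subset\Omega_\theta,\qquad k+L\le j\le m.\tag{4.4}$$

We prove the following by induction on $j=k+1,\dots,m$.

> $(*)$ If $\eta\in\Gamma\cap\Theta_j$ lies in $W_j$ and overlaps $\Omega_\theta$, then $|d_\eta|\le M^{\min(j-k,\,L)}\delta$.

Since $M^L\delta=\varepsilon$, statement $(*)$ and (4.4) imply, for $j\ge k+L$, that *no significant index of level $j$ lies in $W_j$*. For $j=m$ this is the desired contradiction, because $\theta'\subset S_m^{N_*+\nu_*}(x)\subset W_m$.

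Let $\eta$ be as in $(*)$, and put $t:=\min(j-k,L)$. By (4.2), the definition of $R_{j-1}$, and (2.1),

$$d_\eta=c_\eta(Q_jf-Q_kf)+\sum_{\xi\in\Theta_k,\ \xi\supset\eta}r_\xi\,c_\eta(\phi_\xi)-\sum_{\substack{\xi\in\Lambda,\ \xi\supset\eta\\ k<l(\xi)<j}}d_\xi\,c_\eta(\phi_\xi).$$

The first term is at most $\beta\delta$ in modulus, by (4.3).

Each $\xi$ in the first sum overlaps $\Omega_\theta$ and belongs to $\Gamma$, by (3.3). As $\theta$ is significant, $\xi\in\Lambda$ and so $r_\xi=0$. Thus the first sum vanishes.

Let $\xi$ occur in the second sum, and put $i:=l(\xi)$. Since $\eta\subset W_{i+1}$, we have $\xi\subset S_i^{\nu_*}(W_{i+1})\subset W_i$. Also $\xi$ overlaps $\Omega_\theta$, so the induction hypothesis applies to it. Furthermore, $\xi$ is a neighbor of a significant index $\zeta\in\Theta_i$, and

$$\zeta\subset S_i^{N_*+5\nu_*}(\xi)\subset S_i^p(W_{i+1})=W_i.$$

By the italicized consequence of the induction hypothesis, $i<k+L$. Hence $1\le i-k<t$ and $|d_\xi|\le M^{i-k}\delta$.

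Each level contributes at most $\nu$ such indices $\xi$. Therefore

$$|d_\eta|\le\beta\delta+\nu\beta\delta\sum_{s=1}^{t-1}M^s\le(M-1)\,\delta\sum_{s=0}^{t-1}M^s<M^t\delta,$$

which completes the induction. $\square$

### 4.3 Counting

Call a cell $J$ *marked* if it meets $S_{l(h)}^{p'}(h)$ for some $h\in H$ with $l(h)=l(J)$. There are at most $c\,\#H$ marked cells.

Say that a cell $J$ is *below* $\theta$ if $l(J)\ge l(\theta)$ and the ancestor of $J$ on level $l(\theta)$ lies in $B_\theta$. Every $\theta\in\tilde\Lambda$ has a marked cell below it. Indeed, the index $h$ from Lemma 4.2 meets one of the cells of $B_\theta$, and hence meets a descendant of that cell on level $l(h)$. Let $J(\theta)$ be a marked cell below $\theta$ of the least possible level.

Fix a marked cell $J$ and a point $x\in J$. We claim that there are no $\theta,\theta'\in\tilde\Lambda$ with

$$J(\theta)=J(\theta')=J,\qquad l(\theta)+L\le l(\theta')<l(J).$$

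Otherwise $x\in B_\theta\cap B_{\theta'}$, and Lemma 4.3 provides a level $j$ with $l(\theta)<j<l(J)$ on which every cell containing $x$ is marked. The ancestor of $J$ on level $j$ is then marked and below $\theta$. This contradicts the choice of $J(\theta)$.

It follows that the indices $\theta$ with $J(\theta)=J$ occupy at most $L+1$ levels, namely $l(J)$ and $L$ consecutive ones. Those of level $j$ meet $S_j^{N_*}(x)$, so there are at most $c$ of them. Hence

$$N_f(\varepsilon)\le c\,\#\tilde\Lambda\le c\,(L+1)\,\#\{\text{marked cells}\}\le\bar c\,\#H.$$

Together with Lemma 4.1, this proves Theorem 3.1, and with it Theorem 3.2. $\square$

**Remark 4.4.** The proof applies $c_\eta$ only to elements of $V_{l(\eta)}$. Of the maps $Q_m:C(\Omega)\to V_m$ it uses only linearity and $Q_mf\to f$. It therefore also covers the variant in [2] where Step 1 starts from a wavelet expansion. Lowering the significance threshold to $\varepsilon/2$ on some levels merely doubles $c_2$. We have not tried to optimize the constants, and our $c_*$ is exponential in $L$.

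## 5 Appendix: rates of approximation

Here constants may depend also on $\tau$, on the constants in (A5), and on $\#\Theta_0$.

**Proof of Theorem 3.3.** We construct a small $\delta$-barrier for $g$ by the standard device of averaging over shifts (compare [6]). For a cell $I$, put

$$w(I):=\delta^{-\tau}\sum_{\theta\in\Theta_{l(I)},\ \theta\cap I\ne\emptyset}|b_\theta(g)|^\tau,$$

and let $s(I)$ be the sum of $w$ over all ancestors of $I$, including $I$. Given $u\in[0,1)$, *select* $I$ if the interval $(s(I)-w(I),s(I)]$ meets $u+\mathbb Z$. The set of $u$ for which this happens has measure at most $w(I)$. So for some $u$, at most $\sum_Iw(I)\le c\,\delta^{-\tau}\|g\|_{B_\tau}^\tau$ cells are selected. Form $H$ by choosing, for each selected cell, an index of the same level that contains it.

Suppose that $x$ lies in no $h\in H$ with $k<l(h)\le m$. Let $I_j$ be the ancestor on level $j$ of a fixed cell of $\mathcal P_m$ containing $x$. The intervals attached to $I_{k+1},\dots,I_m$ are adjacent and miss $u+\mathbb Z$, so their total length is less than $1$. Since $\tau\le1$,

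$$|Q_mg(x)-Q_kg(x)|^\tau\le\delta^\tau\sum_{j=k+1}^mw(I_j)<\delta^\tau.$$

Thus $\mu_g(\delta)\le c\,\delta^{-\tau}\|g\|_{B_\tau}^\tau$.

Now take $\delta:=\varepsilon/(2c_2)>2\nu\beta\|f-g\|$. The empty set is a $\delta$-barrier for $f-g$, so Theorem 3.1 and (3.5) give $N_f(\varepsilon)\le\bar c\,\mu_g(\delta)$. This is the first assertion. The second follows from it and from $\|f-\mathcal A_\varepsilon(f)\|\le c_1\varepsilon$. $\square$

**Proof of Theorem 3.4.** We first prove the Bernstein estimate of [2, Theorem 4.2] in the uniform norm:

$$\|g\|_{B_\tau}^\tau\le c\,n\,\|g\|^\tau,\qquad g\in\Sigma_n,\quad 0<\tau\le1.\tag{5.1}$$

As in [2], the point is to measure the part of a cell that is covered by finer terms.

Let $g_m$ be the sum of the terms of $g$ of level $\le m$. Let $\mathcal K$ be the set of cells making up the $n$ indices of $g$, so that $\#\mathcal K\le cn$. For $I\in\mathcal P_m$, let $F_I$ be the union of the proper descendants of $I$ in $\mathcal K$, and put $t_I:=|F_I|/|I|$. Then $g=g_m$ almost everywhere on $I\setminus F_I$. If $t_I\le\lambda$, then (A5) gives $\|g_m\|_{L_\infty(I)}\le\beta'\|g\|$, and so

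$$|I|^{-1}\int_I|g-g_m|\le c\,t_I\|g\|.\tag{5.2}$$

For $\theta\in\Theta_{m+1}$, let $\mathcal N_\theta$ be the set of cells of level $m$ that meet $S_m^{\nu_*}(\theta)$. The functional

$$b_\theta=c_\theta-\sum_{\xi\in\Theta_m,\ \xi\supset\theta}a_{\xi,\theta}c_\xi$$

vanishes on $V_m$. By (A5), it satisfies $|b_\theta(v)|\le c\max_{I\in\mathcal N_\theta}|I|^{-1}\int_I|v|$. It follows that

$$|b_\theta(g)|\le c\,\|g\|\max_{I\in\mathcal N_\theta}t_I.$$

Indeed, if the maximum is at most $\lambda$, apply (5.2) to $b_\theta(g)=b_\theta(g-g_m)$. Otherwise use $|b_\theta(g)|\le c\|g\|$.

A cell has at most $1/\rho_0$ children, so it belongs to boundedly many sets $\mathcal N_\theta$. Also

$$\sum_It_I^\tau\le\sum_{J\in\mathcal K}\ \sum_{I\text{ proper ancestor of }J}\big(|J|/|I|\big)^\tau\le\#\mathcal K\sum_{s\ge1}\rho_1^{s\tau}\le cn.$$

Level $0$ contributes at most $c\|g\|^\tau$, and (5.1) follows.

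The rest is the standard telescoping argument (see [3]). Choose $\tau\le1$ with $\gamma\tau<1$. Take any $u_j\in\Sigma_{2^j}$, put $u_{-1}:=0$, and apply (5.1) to each $u_j-u_{j-1}$. This gives

$$\|u_m\|_{B_\tau}^\tau\le c\Big(\|f\|^\tau+\sum_{j=0}^m2^j\|f-u_j\|^\tau\Big).$$

Using Theorem 3.3 with $g=u_m$ and taking the infimum over the $u_j$, we obtain

$$\big(2^{m\gamma}A_{2^m}(f)\big)^\tau\le c\,2^{-m(1-\gamma\tau)}\|f\|^\tau+c\sum_{j=0}^m2^{-(m-j)(1-\gamma\tau)}\big(2^{j\gamma}\sigma_{2^j}(f)\big)^\tau.$$

Convolution with a decaying geometric sequence is bounded on $\ell_{q/\tau}$, which proves one inequality. The other follows from $\sigma_n(f)\le A_n(f)$. $\square$
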